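# A NECESSARY AND SUFFICIENT RECURRENCE CONDITION FOR VALUE ITERATION IN DENUMERABLE DECISION PROCESSES WITH A FINITE COMMUNICATING SET

Claude

*Autonomous unpublished manuscript*

We study undiscounted semi-Markov decision models with countably many states, in their aperiodic discrete-time form, under a Lyapunov condition relative to a finite set of communicating states. Rewards may be unbounded and policies may have several recurrent classes. We give a series condition on the transition law which is necessary and sufficient for value iteration, centered by the gain, to converge for *all* rewards admitted by the Lyapunov function. Uniformly bounded second moments of the return time are not enough. The solutions of the optimality equation that are dominated by a multiple of the Lyapunov function form a copy of a finite-dimensional convex set. Relative value iteration accumulates on a compact connected part of this set, and with compact action sets every such part can occur. For bounded rewards we find, within a regular scale of moments, the exact return-time moments that guarantee convergence of value iteration and of the vanishing discount method. The two thresholds differ.

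**1. Introduction.** This paper is concerned with the solutions of

$$v_i=\sup_{a\in A(i)}\Big\{r(i,a)-g\,\tau(i,a)+\sum_{j\in I}p_{ij}(a)v_j\Big\},\qquad i\in I, \tag{1}$$

and with their computation by successive approximations. The state space $I$ is denumerable. Action $a\in A(i)$ yields the expected reward $r(i,a)$, takes the expected time $\tau(i,a)$, and leads to state $j$ with probability $p_{ij}(a)$.

Federgruen, Schweitzer and Tijms [8] solved (1) without assuming that policies are unichain. They asked instead for a finite set $K$ to which all policies return and within which the controller can move. After transforming the model into an aperiodic discrete-time one, with value iteration operator $T$, they applied Tychonoff's theorem to the relative value iteration operator $Q$. Their work leaves three questions. What is the full solution set, for which they give bounds? Do the iterates of $T$ and $Q$ find a solution? Does the vanishing discount method, which they avoid, select one?

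We address these questions for the transformed model under Assumptions 1–3 of §2, which are a version of those in [8]. Let $N$ be the return time to $K$ and let $\mu$ be the Lyapunov function. For a starting state $i$ and a policy $R$ put

$$e_n(i,R)=E_{i,R}[\mu(X_n);\,N>n].$$

The standing assumptions require these numbers to tend to zero. The strongest hypothesis in [8], Assumption 5′, is of second-moment type and reads

$$\sup_f\ \sum_{n\ge0}e_n(k,f)<\infty,\qquad k\in K, \tag{2}$$

where $f$ ranges over the stationary policies. The condition that governs value iteration has the supremum *inside* the sum:

$$\sum_{n\ge0}\ \sup_R e_n(k,R)<\infty,\qquad k\in K. \tag{3}$$

Our results are as follows. Initial vectors and solutions are always of order $\mu$.

(i) The sequence $T^nx-ng$ converges for all rewards admitted by $\mu$ and all $x$ if and only if (3) holds (Theorem 3).

(ii) The solution set is isometric to a finite-dimensional convex set which is closed under minima and under the addition of constants, and is compact modulo constants. The limit points of $Q^nx$ form a compact connected set of solutions (Theorems 1 and 2).

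(iii) Nothing more can be said in general, even under (2). Every such convex set, together with any compact connected subset of it modulo constants, arises in a model with bounded rewards (Theorem 5).

(iv) Let the rewards be bounded and let $E\varphi(N)$ be bounded over all policies and starting states in $K$, for a regular function $\varphi$. This guarantees convergence of relative value iteration exactly when $\sum n/\varphi(n)<\infty$. It guarantees convergence of the relative discounted values exactly when $\varphi(t)/t^2\to\infty$ (Theorem 6).

The following example shows where the gap between (2) and (3) comes from.

EXAMPLE 1. Let $K=\{1,2\}$. In either state one may rest at no cost, or pay 1 for a probability $1/2$ of moving to the other state. One may also take one of a list of loans. A loan pays $q\ell$ at once, and with probability $q\le\ell^{-2}$ it starts a repayment spell of mean length $\ell$ that costs 1 per period. Loans are fair, so $g=0$ and the solutions are given by $|v_1-v_2|\le2$. Condition (2) holds.

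With a finite horizon, part of a repayment is never made. A planner with $n$ periods left can choose $\ell$ near $n$ and gain an amount of order $1/n$ in that period. These gains are not summable. If long ranges of lengths are offered alternately in states 1 and 2, the relative values sweep back and forth over the solution set. Appendix 1 proves this in general form.

For finite models, Schweitzer and Federgruen [15], [16] settled the convergence of value iteration and the structure of the solution set. Akian and Gaubert [1] extended both to finitely many states and general action sets. For infinite state spaces, convergence theorems were given by Hordijk, Schweitzer and Tijms [11], Cavazos-Cadena and Fernández-Gaucherand [4], Aviv and Federgruen [3], Chen and Meyn [5], and Arapostathis and Borkar [2]. The closest is [4], where the Lyapunov condition refers to a single state. Some of these works allow unstable policies, which we do not. To our knowledge, their results on convergence in all states rest on a unichain or irreducibility hypothesis, which identifies the limit of the relative values in advance. For an uncontrolled chain (2) and (3) coincide, and the role of the second moment is classical [12].

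Several of our arguments adapt known ideas. Lemma 2 propagates a nearly maximal increment backwards in time, as in the renewal theorem of [7]. Lemma 3 passes to the model with zero rewards, as in [9]. Theorem 2 is the structure theorem of [1] applied to a first-passage operator, and we include a short proof. Theorem 4 follows the selection argument of Davini, Fathi, Iturriaga and Zavidovique [6] for convex Hamilton–Jacobi equations on compact manifolds. Ziliotto [17] showed that their theorem fails without convexity. In our counterexample the operator is convex, and the failure comes from long excursions.

Two limitations should be noted. We do not characterize the individual models in which $Q^nx$ converges although $T^nx-ng$ does not. Also, our counterexamples have compact but infinite action sets.

Section 2 contains the assumptions and basic estimates. Section 3 treats the solution set, and §4 the convergence theorems and their sharpness. The constructions are in two appendices.

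**2. Preliminaries and notation.** Let $\tau(i,a)$ be continuous on the compact set $A(i)$ and bounded below by $\tau_0>0$. Fix $\sigma\in(0,\tau_0)$. Schweitzer's transformation [14] replaces the data by

$$\tilde r(i,a)=r(i,a)/\tau(i,a),\qquad \tilde p_{ij}(a)=\delta_{ij}+\sigma\,(p_{ij}(a)-\delta_{ij})/\tau(i,a).$$

Then $(g,v)$ solves (1) if and only if $(g,v/\sigma)$ solves it for the new data with unit holding times. We work with the transformed model throughout and omit the tildes. The equation becomes

$$g+v=Tv,\qquad (Tx)_i=\sup_{a\in A(i)}\Big\{r(i,a)+\sum_jp_{ij}(a)x_j\Big\}. \tag{4}$$

A scalar added to a vector is added to each component. We write $T_0$ for the operator with $r=0$.

The state and action at epoch $n$ are $X_n$ and $a_n$, and $r_n=r(X_n,a_n)$. General policies are denoted by $R$. Pure stationary policies are denoted by $f$, with transition matrix $P(f)$. For a finite set $K$ let $N=\inf\{n\ge1\mid X_n\in K\}$.

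ASSUMPTION 1. *Each $A(i)$ is a compact metric space, each $p_{ij}(a)$ is continuous in $a$, and $p_{ii}(a)>0$.*

ASSUMPTION 2 (*cf.* [10], [8]). *There are a finite set $K$ and a function $\mu\ge1$ on $I$ such that*

(a) $d(i,a)\overset{\rm def}{=}\mu_i-\sum_{j\notin K}p_{ij}(a)\mu_j\ge1$ *for all $i,a$;*

(b) $\sum_jp_{ij}(a)\mu_j$ *is continuous in $a$ for each $i$;*

(c) $e_n(i,f)\to0$ *for each $i$ and each stationary $f$.*

ASSUMPTION 3. *Each state of $K$ can be reached from each other state of $K$ with positive probability under some policy.*

A reward function is *admissible* if it is upper semicontinuous in $a$ and $|r(i,a)|\le c\,d(i,a)$ for some constant $c$. Bounded upper semicontinuous rewards are admissible. No upper bound on $r$ is required.

These assumptions hold when the semi-Markov model satisfies Assumptions 1, 2, 4 and 5 of [8], with a communicating set $K$ and with $u^*+y^*$ as bounding function. Here $u^*$ and $y^*$ are the maximal expected time and absolute reward until $K$ is reached. To see this, take $\mu=(u^*+y^*)/\sigma$. Dividing the one-step inequalities for $u^*$ and $y^*$ by $\tau(i,a)$ gives $d\ge1+|\tilde r|$, and (b) carries over directly. As for (c), the limit of $e_n(\cdot,f)$ is at most $\mu$ and is invariant off $K$ for the transformed chain killed on $K$. It is then invariant for the original killed chain, so it vanishes.

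Fix $z\in K$, and define

$$\|x\|=\sup_i|x_i|/\mu_i,\qquad V=\{x\mid\|x\|<\infty\},\qquad Qx=Tx-(Tx)_z .$$

Also put $\bar\mu=\max_K\mu$, $e_n(i)=\sup_Re_n(i,R)$ and $\bar e_n=\max_{k\in K}e_n(k)$. Since $\|Tx\|\le c+(1+\bar\mu)\|x\|$, the operator $T$ maps $V$ into itself. Convergence of vectors always means pointwise convergence. In this topology the balls of $V$ are compact and metrizable.

LEMMA 1. *Let Assumptions 1–2 hold and let $r$ be admissible.*

(a) *For $x\in V$, the sum $\sum_jp_{ij}(a)x_j$ is continuous in $a$, and the supremum in (4) is attained. If $x^n\to x$ and $\sup_n\|x^n\|<\infty$, then $Tx^n\to Tx$.*

(b) *The supremum defining $e_n(i)$ is attained, and $e_n(i)\downarrow0$. Moreover*
$$E_{i,R}\sum_{t=n}^{N-1}d(X_t,a_t)\le e_n(i).$$
*In particular $E_{i,R}N\le\mu_i$.*

(c) $\sup_RE_{i,R}\,\mu(X_n)\le e_n(i)+\sum_{t<n}\bar e_t=o(n)$.

PROOF. (a) By Dini's theorem, $\sum_{j\notin J}p_{ij}(a)\mu_j\to0$ uniformly in $a$ as the finite set $J$ increases to $I$. All assertions follow.

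(b) Let $(Uy)_i=\max_a\sum_{j\notin K}p_{ij}(a)y_j$. Backward induction gives $e_n=U^n\mu$, with the supremum attained. Since $U\mu\le\mu$, the sequence decreases to some $h$, and $h=Uh$ as in (a). If $f$ attains the maxima in $Uh$, then $h_i\le e_n(i,f)$ for all $n$. Hence $h=0$. For the last inequality, sum the identities $e_t(i,R)-e_{t+1}(i,R)=E_{i,R}[d(X_t,a_t);N>t]$.

(c) Split the expectation according to the last visit to $K$ among the epochs $1,\dots,n$. ∎

By part (b), a one-step inequality between vectors of bounded norm may be iterated up to the epoch $N$, since the remainder on $\{N>n\}$ vanishes uniformly in the policy. We shall also use

$$|(T^nx)_i-(T^ny)_i|\le\|x-y\|\,\sup_RE_{i,R}\,\mu(X_n). \tag{5}$$

Under a stationary policy $f$, every nonempty closed set contains a recurrent state of $K$. Every recurrent class is positive recurrent, and its stationary distribution $\nu$ satisfies the cycle formula

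$$\nu\cdot y=\sum_{k\in K}\nu_k\,E_{k,f}\sum_{t<N}y(X_t),\qquad y\ge0. \tag{6}$$

**3. The solution set.** In this section Assumptions 1–3 hold and $r$ is admissible. We first show that an orbit of $T$ with an infinite past and bounded relative values is a translation.

LEMMA 2. *Let $x^t\in V$, $t=0,-1,-2,\dots$, satisfy $x^t=Tx^{t-1}$ and $B=\sup_t\|x^t-x^t_z\|<\infty$. Then $g=\lim_n(T^n0)_z/n$ exists, and $x^t-x^{t-1}=g$ for all $t$.*

PROOF. Apply (5) to $x^{t-n}-x_z^{t-n}$ and $0$. Together with Lemma 1(c) this gives

$$x^t_k-x_k^{t-n}=(T^n0)_z+o(n)\quad\text{uniformly in } t \text{ and } k\in K. \tag{7}$$

Put $\Delta^t=x^t-x^{t-1}$. This equals $Ty-y$ for $y=x^{t-1}-x_z^{t-1}$, so $\sup_t\|\Delta^t\|<\infty$. If $f_t$ attains the maxima in $Tx^t$, then

$$P(f_{t-2})\Delta^{t-1}\le\Delta^t\le P(f_{t-1})\Delta^{t-1}.$$

Let $\gamma^+$ and $\gamma^-$ be the supremum and infimum of $\Delta^t_k$ over all $t$ and all $k\in K$. Iteration up to $N$ shows that $\gamma^-\le\Delta^t_i\le\gamma^+$ for all $i\in I$. With $\theta=\min\{p_{kk}(a)\mid k\in K,\ a\in A(k)\}>0$, it follows that

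$$\gamma^+-\Delta^t_k\ge\theta\,(\gamma^+-\Delta_k^{t-1}),\qquad k\in K.$$

Given $n$, choose $t$ and $k$ with $\gamma^+-\Delta^t_k\le\theta^n/n$. Then $\Delta_k^{t-s}\ge\gamma^+-1/n$ for $0\le s<n$, so that $x_k^t-x_k^{t-n}\ge n\gamma^+-1$. By (7), $\gamma^+\le\liminf(T^n0)_z/n$. The same argument gives $\gamma^-\ge\limsup(T^n0)_z/n$. Since $\gamma^-\le\gamma^+$, all these numbers are equal. ∎

LEMMA 3. (a) *If $y\in V$ and $y=T_0y$, then $y$ is constant on $K$.*

(b) *For each $x\in V$, $\sup_n\|Q^nx\|<\infty$.*

PROOF. (a) Iterating $y\ge P(f)y$ up to $N$ gives $y\ge\min_Ky$ on $I$. The set on which this minimum is attained is therefore closed under all actions. By Assumption 3 it contains $K$.

(b) Write $x^n=T^nx$, put $x^{-1}=x$, and let

$$\beta_n=\max_{k\in K}|x^n_k-x^n_z|+|x_z^n-x_z^{n-1}|,\qquad b_n=\max_{0\le t\le n}\beta_t .$$

With $S=\min(N,n)$, the optimality principle gives

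$$x_i^n=\sup_RE_{i,R}\Big[\sum_{t<S}r_t+x^{n-S}(X_S)\Big].$$

Here $|x_z^{n-S}-x_z^n|\le Sb_n$. Furthermore $|x^{n-S}(X_S)-x_z^{n-S}|$ is at most $b_n$ on $\{N\le n\}$, and at most $\|x-x_z\|\mu(X_n)$ on $\{N>n\}$. Lemma 1(b) yields

$$\|x^n-x^n_z\|\le c+\|x-x_z\|+2b_n. \tag{8}$$

It remains to show that $b_n$ is bounded. Otherwise there is a sequence of indices $n$ along which $\beta_n=b_n\to\infty$. By (8), along a subsequence the vectors $(x^{n+t}-x^n_z)/b_n$ converge, for every $t\le0$, to vectors $y^t$ with $\|y^t-y_z^t\|\le2$. The rewards disappear in this scaling, so $y^t=T_0y^{t-1}$ by Lemma 1(a).

Lemma 2 with zero rewards shows that $y^t$ does not depend on $t$. By part (a) and $y_z^0=0$, it vanishes on $K$. But the normalization gives $\max_K|y^0_k|+|y_z^0-y_z^{-1}|=1$, a contradiction. ∎

THEOREM 1. *Let Assumptions 1–3 hold and let $r$ be admissible. There is exactly one number $g$ for which (4) has a solution $v\in V$. For every $x\in V$ we have $T^{n+1}x-T^nx\to g$, and the limit points of $Q^nx$ form a nonempty compact connected set of solutions.*

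PROOF. Let $x^n=T^nx$. By Lemma 3 and its proof, any sequence of indices has a subsequence along which $x^{n+1+t}-x_z^n$ converges for every $t\le0$. By Lemma 1(a) the limits satisfy the hypothesis of Lemma 2. Hence the increments tend to $g=\lim(T^n0)_z/n$, and every limit point $v$ of $Q^nx$ satisfies $Tv=g+v$.

The sequence $Q^nx$ lies in a compact metric space, and the distance between consecutive terms tends to zero. Its limit set is therefore compact and connected. Finally, if $(g',v')$ solves (4) with $v'\in V$, Lemma 2 applied to $v'+tg'$ gives $g'=g$. ∎

This existence proof needs neither a fixed point theorem nor an upper bound on the rewards. It does use Assumption 2(c), which the existence theorem of [8] does not.

From now on a *solution* is a vector $v\in V$ with $g+v=Tv$. A stationary policy is *maximizing* if it attains the maxima in $Tv$ for some solution $v$. Let $M$ be the set of states of $K$ that are recurrent under some maximizing policy. Let $\Omega\subset\mathbb R^M$ be the set of restrictions of solutions to $M$.

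THEOREM 2. *Let Assumptions 1–3 hold and let $r$ be admissible.*

(a) *Any two solutions $v,w$ satisfy $\sup_I(v-w)=\max_M(v-w)$. Thus restriction to $M$ is an order isomorphism onto $\Omega$, and an isometry for the supremum distance.*

(b) *The difference of two solutions is constant on each recurrent class of each maximizing policy.*

(c) *The set $\Omega$ is convex, is closed under componentwise minima and the addition of constants, and is compact modulo constants.*

PROOF. For $\xi\in\mathbb R^K$ define $H\xi\in V$ by

$$(H\xi)_i=\sup_RE_{i,R}\Big[\sum_{t<N}(r_t-g)+\xi(X_N)\Big],\qquad i\in I.$$

The map $H$ is monotone and convex, and it commutes with the addition of constants. A vector $v\in V$ is a solution if and only if $v=H(v|_K)$. One direction follows by iterating (4) up to $N$, and the other by conditioning on the first transition.

(a) Let $\gamma=\max_K(v-w)$. The properties of $H$ give $v-w\le\gamma$ on $I$. If $f$ attains the maxima in $Tv$, then $v-w\le P(f)(v-w)$. So the set $\{v-w=\gamma\}$ is closed under $P(f)$, and it contains a state of $M$.

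(b) Let $f$ attain the maxima in $Tv$, and let $w$ be any solution. Then $w-v$ is bounded by (a), and $w-v\ge P(f)(w-v)$. A bounded superharmonic function is constant on a recurrent class.

(c) The set $\Sigma=\{\xi\in\mathbb R^K\mid H\xi\le\xi\text{ on }K\}$ is convex and is closed under minima and the addition of constants. We show that its projection on $\mathbb R^M$ equals $\Omega$. It clearly contains $\Omega$.

Let $\xi\in\Sigma$ and $k\in M$. Choose a solution $v$ and a policy $f$ that attains the maxima in $Tv$ and makes $k$ recurrent. Let $\Pi$ be the transition matrix of this chain observed on $K$. On $K$ we have

$$\xi-v\ge H\xi-v\ge\Pi(\xi-v).$$

Averaging with a stationary distribution of $\Pi$ that charges $k$ gives $(H\xi)_k=\xi_k$.

The iterates of $\xi$ under $\xi\mapsto(H\xi)|_K$ therefore remain in $\Sigma$, decrease, and do not change on $M$. They are bounded below by a solution minus a constant. Their limit is a fixed point, and it determines a solution equal to $\xi$ on $M$.

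For compactness it suffices to bound $b=\max_K|v_k|$ over the solutions with $v_z=0$. These satisfy $\|v\|\le c+|g|+b$. If $b$ were unbounded, a limit point of the vectors $v/b$ would contradict Lemma 3(a). ∎

**4. Convergence of value iteration and of the discounted values.** Theorem 1 leaves the iterates free to drift slowly along the solution set. We now determine when $T^nx-ng$ comes to rest.

THEOREM 3 (MAIN THEOREM). *Let Assumptions 1–3 hold.*

(a) *Suppose (2) holds, $r$ is admissible and $x\in V$. Then $T^nx-ng$ either converges to a solution or tends to $+\infty$ in every state.*

(b) *For a given transition law, $K$ and $\mu$, the following are equivalent.*

(i) *For every admissible $r$ and every $x\in V$, the sequence $T^nx-ng$ converges to a solution.*

(ii) *For every admissible $r$ that is continuous in $a$ and bounded above, the sequence $(T^n0)_z-ng$ is bounded.*

(iii) *Condition (3) holds, that is, $\sum_n\bar e_n<\infty$.*

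PROOF. (a) Let $k\in M$. Choose a solution $v$ and a policy $f$ that attains the maxima in $Tv$ and makes $k$ recurrent. Let $\nu$ be the stationary distribution on the class of $k$. By (2) and (6), $\nu\cdot\mu<\infty$.

The vectors $y^n=T^nx-ng-v$ satisfy $y^{n+1}\ge P(f)y^n$. Hence $\nu\cdot y^n$ is finite and nondecreasing. By Lemma 3, $\|y^n-y_k^n\|$ is bounded. By Theorems 1 and 2(b), $y^n-y^n_k$ tends to zero on the class of $k$. Dominated convergence gives $\nu\cdot y^n-y_k^n\to0$. Thus $y^n_k$ has a limit in $(-\infty,+\infty]$.

If this limit is infinite for one $k\in M$, then $T^nx-ng\to+\infty$ everywhere by Lemma 3. Otherwise $T^nx-ng$ is bounded in norm and converges on $M$. Its limit points are solutions by Theorem 1, and they coincide by Theorem 2(a).

(b) Assume (iii). For a solution $v$ we have $T^nv=v+ng$. So (5) and Lemma 1(c) show that $T^nx-ng$ is bounded in each state. Since (3) implies (2), part (a) gives (i). Clearly (i) implies (ii).

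Assume (ii), and take

$$r(i,a)=\sum_jp_{ij}(a)\mu_j-\mu_i=\sum_{j\in K}p_{ij}(a)\mu_j-d(i,a).$$

This function is continuous in $a$, is at most $\bar\mu$, and satisfies $|r|\le(1+\bar\mu)d$. Since $T(-\mu)=-\mu$, its gain is zero. The expected rewards telescope, so $(T^n0)_z=\sup_RE_{z,R}\,\mu(X_n)-\mu_z$. Hence there is an integer $B$ such that

$$E_{z,R}\,\mu(X_n)\le B\quad\text{for all } R \text{ and } n.$$

Fix $k\in K$. In each other state from which $k$ can be reached, let $f$ choose the first action of a shortest path to $k$ of positive probability. By Assumption 3 there are $L$ and $\rho>0$ such that, from any state of $K$, the policy $f$ is in $k$ at one of the epochs $0,\dots,L$ with probability at least $\rho$.

Let $L'=2B+L$ and let $n$ be a multiple of $L'$. Consider the following policy, started in $z$. Whenever $X_s=k$ with $s<n$, it follows a policy attaining $e_{n-s}(k)$ until the next visit to $K$. At all other times it uses $f$.

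After any epoch $s$, the expected time to the next visit to $K$ is at most $E\mu(X_s)\le B$. That visit thus occurs within $2B$ steps with probability at least $1/2$. Consequently every block of epochs $\{s+1,\dots,s+L'\}$ contained in $\{1,\dots,n\}$ includes a visit to $k$ with probability at least $\rho/2$.

Now split $E\mu(X_n)$ according to the last visit to $K$. Since $e_t(k)$ decreases in $t$,

$$B\ge E\mu(X_n)\ge\sum_{s=1}^nP(X_s=k)\,e_{n-s}(k)\ge\frac\rho2\sum_{j=1}^{n/L'}e_{jL'}(k).$$

Letting $n\to\infty$ and using monotonicity once more, we obtain $\sum_te_t(k)<\infty$. ∎

We turn to discounting. Let $v^\alpha$ be the maximal expected discounted reward in the transformed model, with discount factor $\alpha<1$. Since $\sum_jp_{ij}(a)\mu_j\le\mu_i+\bar\mu$, the standard theory for unbounded rewards applies (cf. [13]). The vector $v^\alpha$ is the unique solution in $V$ of $v^\alpha=T(\alpha v^\alpha)$, and a stationary policy $f_\alpha$ attaining the maxima is optimal. Let $\mathcal N$ be the set of stationary distributions of maximizing policies.

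THEOREM 4. *Let Assumptions 1–3 hold, let $r$ be admissible, and suppose that*

$$\lim_{n\to\infty}\ \sup_f\ E_{k,f}\sum_{t=n}^{N-1}(t+1)(1+|r_t|)=0,\qquad k\in K. \tag{9}$$

*Then, as $\alpha\uparrow1$, the vector $v^\alpha-g/(1-\alpha)$ converges to the smallest solution $w$ such that $\nu\cdot w\ge0$ for all $\nu\in\mathcal N$. Condition (3) implies (9).*

PROOF. By Lemma 1(b), the expectation in (9) is at most $(1+c)[(n+1)\bar e_n+\sum_{t>n}\bar e_t]$. Under (3) this tends to zero, because $\bar e_n$ is decreasing and summable.

Now assume (9). Put $u^\alpha=v^\alpha-g/(1-\alpha)$, so that $g+u^\alpha=T(\alpha u^\alpha)$. Let $m_i^{\alpha,f}$ be the $i$th row of the stochastic matrix $(1-\alpha)\sum_{t\ge0}\alpha^tP(f)^{t+1}$. Every solution $w$ satisfies $r(i,f(i))-g\le w_i-(P(f)w)_i$, with equality if $f$ attains the maxima in $Tw$. Summing with weights $\alpha^t$ gives, for such a policy $f$,

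$$w_i-m_i^{\alpha,f}\cdot w\ \le\ u_i^\alpha\ \le\ w_i-m_i^{\alpha,f_\alpha}\cdot w. \tag{10}$$

(I) *A tail estimate.* Let $h^f_j=E_{j,f}\sum_{t<N}(1+|r_t|)$, so that $1\le h^f\le(1+c)\mu$. Iterating (4) up to $N$ shows that each solution $w$ has a constant $C$ with $w\ge-Ch^f$ for all $f$. If $f$ attains the maxima in $Tw$, then also $w\le Ch^f$.

For finite $J\subset I$ let

$$\eta(J)=\sup_f\sum_{k\in K}\sum_{t\ge0}E_{k,f}[h^f(X_t);\,N>t,\ X_t\notin J].$$

For each $k$, the terms with $t\ge n$ sum to at most the expectation in (9). Each earlier term is at most $(1+c)(T_0^t(\mu1_{I\setminus J}))_k$, which tends to zero as $J\uparrow I$ by Lemma 1(a). Hence $\eta(\emptyset)<\infty$ and $\eta(J)\to0$. Splitting according to the last visit to $K$ gives, for all $f$,

$$\sum_{j\notin J}m_i^{\alpha,f}(j)\,h_j^f\le\eta(J)+(1+c)(1-\alpha)\sum_{t\ge0}\alpha^te_{t+1}(i). \tag{11}$$

The last term tends to zero as $\alpha\uparrow1$. By (6), $\nu\cdot h^f\le\eta(\emptyset)$ for every stationary distribution $\nu$ of $f$. With Theorem 2(a), this shows that all solutions are integrable for all $\nu\in\mathcal N$.

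(II) *Limit points.* By (10) and (11) with $J=\emptyset$, the vectors $u^\alpha$ are bounded on $K$. Iterating their equation up to $N$ bounds $\|u^\alpha\|$.

Let $u$ be a limit point, taken along a sequence $\alpha\uparrow1$ for which $f_\alpha$ converges to some $f^*$. By Lemma 1(a), $u$ is a solution. By the upper semicontinuity of $r$, the policy $f^*$ attains the maxima in $Tu$.

(III) *We have $\nu\cdot u\ge0$ for all $\nu\in\mathcal N$.* We may assume that $\nu$ is carried by one recurrent class of a policy $f$ which attains the maxima in $Tw$, for a solution $w$. For $k$ in this class, $m_k^{\alpha,f}\to\nu$. By (11), $m_k^{\alpha,f}\cdot w\to\nu\cdot w$. So (10) gives $u_k-w_k\ge-\nu\cdot w$. By Theorem 2(b), the left side equals $\nu\cdot(u-w)$.

(IV) *The solution $u$ is the smallest with this property.* Let $w$ be another, and fix $i$. By (11) the distributions $m_i^{\alpha,f_\alpha}$ are tight, so a subsequence converges to a probability vector $\nu$. The difference $m_i^{\alpha,f_\alpha}P(f_\alpha)-m_i^{\alpha,f_\alpha}$ tends to zero in total variation. Hence $\nu P(f^*)=\nu$, and $\nu\in\mathcal N$.

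From $w\ge-Ch^{f_\alpha}$ and (11) we get $\liminf m_i^{\alpha,f_\alpha}\cdot w\ge\nu\cdot w\ge0$. Now (10) gives $u_i\le w_i$.

Steps (III) and (IV) determine $u$, so the limit exists. ∎

It remains to see what happens when (3) or (9) fails. Call $\varphi:[1,\infty)\to(0,\infty)$ *regular* if $\varphi(t)/t$ is nondecreasing and unbounded, and $\varphi(2t)/\varphi(t)$ is bounded. Let $\mathcal C(\varphi)$ be the class of models that satisfy Assumptions 1–3, have bounded admissible rewards, and have

$$\sup_RE_{k,R}\,\varphi(N)<\infty,\qquad k\in K.$$

The next theorem is a joint converse to Theorems 1 and 2. It is proved in Appendix 1.

THEOREM 5. *Let $\Omega\subset\mathbb R^m$ be convex and closed under componentwise minima and the addition of constants. Suppose that $\Omega_0=\{w\in\Omega\mid w_1=0\}$ is compact, and let $\Lambda\subset\Omega_0$ be nonempty, compact and connected. Let $\varphi$ be regular with $\sum_nn/\varphi(n)=\infty$.*

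*Then $\mathcal C(\varphi)$ contains a model with $K=M=\{1,\dots,m\}$ and $z=1$ in which the restrictions of the solutions to $K$ form $\Omega$, and the limit points of $(Q^n0)|_K$ form $\Lambda$. For $\varphi(t)=t^2$ the model satisfies (2).*

THEOREM 6. *Let $\varphi$ be regular.*

(a) *If $\sum_nn/\varphi(n)<\infty$, then $T^n0-ng$ converges in every model of $\mathcal C(\varphi)$. Otherwise $\mathcal C(\varphi)$ contains a model in which even $Q^n0$ does not converge.*

(b) *If $\varphi(t)/t^2\to\infty$, then $v^\alpha-g/(1-\alpha)$ converges in every model of $\mathcal C(\varphi)$. Otherwise $\mathcal C(\varphi)$ contains a model, satisfying (2), in which even $v^\alpha-v^\alpha_z$ does not converge.*

PROOF. (a) The function $\mu'_i=\sup_RE_{i,R}N$ is at most $\mu_i$ and satisfies Assumption 2(a). It inherits parts (b) and (c) from $\mu$, by domination and Lemma 1(a). Bounded rewards remain admissible, so we may take $\mu=\mu'$.

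Any policy can be continued from epoch $n$ so as to nearly maximize the remaining time. Hence

$$e_n(k)\le\sup_RE_{k,R}(N-n)^+\le\frac n{\varphi(n)}\,\sup_RE_{k,R}\,\varphi(N).$$

If the series converges, Theorem 3 applies. If it diverges, use Theorem 5 with $\Omega=\{w\in\mathbb R^2\mid|w_1-w_2|\le2\}$ and $\Lambda=\Omega_0$.

(b) For bounded rewards, the sum in (9) is at most a constant times

$$N^21_{\{N>n\}}\le\varphi(N)\,\sup_{t>n}t^2/\varphi(t).$$

So Theorem 4 gives the first assertion. The second is proved in Appendix 2. ∎

For instance, take $\varphi(t)=t^2\log(1+t)$. In every model of $\mathcal C(\varphi)$ the discounted values select one solution. In some of these models relative value iteration nevertheless accumulates at every point of a nontrivial set of normalized solutions.

**Appendix 1.** We prove Theorem 5. Let $K=\{1,\dots,m\}$.

(I) *A finite model with solution set $\Omega$.* For $k\in K$ and a probability vector $\pi$ on $K$, put

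$$c_k(\pi)=\max_{w\in\Omega_0}(\pi\cdot w-w_k).$$

This is continuous in $\pi$. In state $k$, let action $\pi$ have reward $-c_k(\pi)/2$ and transition law $(\delta_k+\pi)/2$. The action $\pi=\delta_k$, called *rest*, has reward zero and stays in $k$. Hence $Tx=x$ if and only if

$$\pi\cdot x-x_k\le c_k(\pi)\quad\text{for all } k \text{ and } \pi.$$

Every $x\in\Omega$ satisfies these inequalities. Conversely, if $x$ satisfies them, then for each $k$

$$\min_\pi\ \max\{\pi\cdot(w-x)\mid w\in\Omega,\ w_k=x_k\}\ge0.$$

By the minimax theorem there is $w^k\in\Omega$ with $w^k\ge x$ and $w^k_k=x_k$. Then $x=\min_kw^k\in\Omega$.

(II) *Loans.* A *loan* at $k\in K$ has parameters $\ell\ge2$ and $0\le q\le\min\{1/\ell,1/\varphi(\ell)\}$. It consists of a new state $b$ and a new action in $k$. The action pays $q\ell$, moves to $b$ with probability $q$, and otherwise stays in $k$. State $b$ has a single action, which pays $-1$, moves to $k$ with probability $1/\ell$, and otherwise stays in $b$.

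We add either finitely many loans or a sequence of loans with $q\ell\to0$. In the second case we metrize the action sets so that the loan actions at $k$ converge to rest. Assumptions 1–3 hold with $\mu=2$ on $K$ and $\mu_b=\ell$, and the rewards are bounded.

A geometric variable $G$ with mean $\ell$ has $E\varphi(1+G)\le C\varphi(\ell)$, with $C$ independent of $\ell$. Indeed, $\varphi(y\ell)/\varphi(\ell)$ is bounded by a fixed polynomial in $y\ge1$, and each moment of $(1+G)/\ell$ is bounded in $\ell$. So $E\varphi(N)\le\varphi(1)+C$ from $K$, and the model belongs to $\mathcal C(\varphi)$. For $\varphi(t)=t^2$, the sum in (2) is at most $2+q\ell^2\le3$.

With $g=0$, equation (4) in state $b$ says $v_b=v_k-\ell$. The loan action then has the same value as rest. Hence $g=0$, and the solutions are the vectors of $\Omega$ extended in this way. Resting in all states of $K$ is maximizing, so $M=K$.

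Let $x^n=T^n0$. Because of rest, $x_k^n$ is nonnegative and nondecreasing in $n$ for $k\in K$. For a loan at $k$ put $D_n=x_b^n+\ell-x_k^n$. Against $x^n$, the loan action has the value $x_k^n+qD_n$. We have $D_0=\ell$ and

$$D_{n+1}=(1-1/\ell)D_n-(x_k^{n+1}-x_k^n).$$

Therefore

$$\ell(1-1/\ell)^n-x_k^n\le D_n\le\ell(1-1/\ell)^n. \tag{A1}$$

Suppose that further loans with $q\ell\le\kappa$ are added, and denote the new iterates by $\hat x^n$. Since $qD_n\le\kappa$ for these loans, induction gives

$$x^n\le\hat x^n\le x^n+n\kappa\quad\text{on the old states.} \tag{A2}$$

With finitely many loans, $T$ is nonexpansive in the supremum norm and has a fixed point, so $x^n$ is bounded. It converges on $K$ by monotonicity, and then $D_n\to0$ for each loan. Thus $x^n$ converges to a solution. We call its restriction $\zeta\in\Omega$ the *limit* of the model.

(III) *Raising one coordinate.* Consider a model with finitely many loans and limit $\zeta$. Let $w\in\Omega$ with $w\ge\zeta$, let $k\in K$, and let $\eta,\kappa>0$. We claim that finitely many loans with $q\ell\le\kappa$ can be added at $k$ so that the new limit $\hat\zeta$ satisfies

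$$\hat\zeta_k=w_k,\qquad\zeta\le\hat\zeta\le w+\eta.$$

Extend $w$ to a solution of the old model. Choose $n_0\ge1$ with $x^{n_0}\le w+\eta/2$ on all old states. We may assume $\kappa\le\min\{1,\eta/(2n_0)\}$.

Let $\ell_j=2^j$. Choose $j_0\ge1$ such that $\ell_j\ge8w_k$ and $\ell_j/\varphi(\ell_j)\le\kappa$ for $j\ge j_0$. For a parameter $\gamma\in[0,1]$, add at $k$ the loans

$$\ell=\ell_j,\qquad q=\gamma/\varphi(\ell_j),\qquad j_0\le j\le j_1.$$

First take $\gamma=1$, and suppose that $\hat\zeta_k\le w_k$. By (A1), the $j$th loan has $D_n\ge\ell_j/4-w_k\ge\ell_j/8$ for $n\le\ell_j$. Hence $\hat x_k^{n+1}-\hat x_k^n\ge\ell_j/(8\varphi(\ell_j))$ for $\ell_j/2<n\le\ell_j$. Summation gives

$$w_k\ge\sum_{j=j_0}^{j_1}\frac{\ell_j^2}{16\,\varphi(\ell_j)}.$$

By Cauchy's condensation test, the right side tends to infinity with $j_1$. We may therefore fix $j_1$ so that $\hat\zeta_k>w_k$ when $\gamma=1$. When $\gamma=0$ we have $\hat\zeta_k=\zeta_k\le w_k$.

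Next compare two parameters $\gamma$ and $\gamma'$. A loan with $D_n<0$ is no better than rest. So by (A1), the two operators, evaluated at the $n$th iterate of either, differ by at most

$$|\gamma-\gamma'|\sum_j\ell_j(1-1/\ell_j)^n/\varphi(\ell_j).$$

By nonexpansiveness, the two orbits always differ by at most $|\gamma-\gamma'|\sum_j\ell_j^2/\varphi(\ell_j)$. Thus $\hat\zeta_k$ is continuous in $\gamma$, and we can choose $\gamma$ with $\hat\zeta_k=w_k$.

By (A2), $\hat\zeta\ge\zeta$, and $\hat x^{n_0}\le w+\eta$ on the old states. The latter inequality persists for $n>n_0$. In state $k$ it holds because $\hat x_k^n\le\hat\zeta_k=w_k$. In the other old states the operator is unchanged and involves only old states, and $w+\eta$ is a solution. This proves the claim.

(IV) *Tracing out $\Lambda$.* As $\Lambda$ is compact and connected, any finite subset of it can be visited by a finite chain in $\Lambda$ with arbitrarily small steps. Joining such chains gives a sequence $\lambda^s\in\Lambda$, $s\ge1$, with $\lambda^{s+1}-\lambda^s\to0$ and with limit set $\Lambda$. Put $\eta_s=2^{-s}$.

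Model 0 has no loans, and its limit is $\zeta^0$. Given model $s-1$ with limit $\zeta^{s-1}$, let

$$w^s=\lambda^s+\max_k(\zeta_k^{s-1}-\lambda_k^s).$$

Then $w^s\in\Omega$ and $w^s\ge\zeta^{s-1}$. Apply (III) for $k=1,\dots,m$ in turn, with target $w^s+(k-1)\eta_s/m$ and tolerance $\eta_s/m$. This produces model $s$, whose limit satisfies

$$w^s\le\zeta^s\le w^s+\eta_s.$$

Choose a positive integer $n_s$, larger than those chosen at earlier stages, such that the $n_s$th iterate of model $s$ is at least $\zeta^s-\eta_s$ on $K$. Require all later loans to have $q\ell\le\eta_s/n_s$.

Let $x^n$ now denote the iterates in the model containing all these loans. By (A2) and monotonicity,

$$\zeta^s-\eta_s\le x^n\le\zeta^{s+1}+\eta_{s+1}\quad\text{on } K,\qquad n_s\le n\le n_{s+1}.$$

The definition of $w^{s+1}$ gives

$$0\le\zeta^{s+1}-\zeta^s\le2\max_k|\lambda_k^{s+1}-\lambda_k^s|+\eta_s+\eta_{s+1}\to0.$$

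Hence $x^n|_K-x_1^n-\lambda^s\to0$, uniformly for $n_s\le n\le n_{s+1}$. The limit set of $(Q^n0)|_K$ is therefore $\Lambda$. ∎

**Appendix 2.** We prove the second assertion of Theorem 6(b). If $\varphi(t)/t^2$ does not tend to infinity, there are numbers $\ell_s\ge2$, increasing with $\ell_{s+1}/\ell_s\to\infty$, for which $\varphi(\ell_s)/\ell_s^2$ is bounded.

Let $K=\{1,2\}$. In either state one may rest, or *switch*: pay 1 and move to the other state with probability $1/2$. For each $s$, writing $\ell=\ell_s$, add two states and one action:

- State $b_s$ pays $-1$ per period and returns to state 1 with probability $1/\ell$ per period.
- State $b_s'$ pays $+1$ per period and returns to state 1 with probability $1/(2\ell)$ per period.
- Action $s$ in state 1 pays $1/(2\ell)$. It moves to $b_s$ with probability $\ell^{-2}$, moves to $b_s'$ with probability $\ell^{-2}/4$, and otherwise stays.

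The actions $s$ converge to rest. As in Appendix 1, Assumptions 1–3 hold with $\mu=2$ on $K$, $\mu(b_s)=\ell_s$ and $\mu(b_s')=2\ell_s$, and the model belongs to $\mathcal C(\varphi)$. The sum in (2) is at most 4.

Let $\alpha\ge1/2$ and $\beta=(1-\alpha)/\alpha$. Let $W_s$ be the discounted reward from state 1 when action $s$ is always used there. Eliminating the values of $b_s$ and $b_s'$ gives

$$(1-\alpha)W_s=\frac1{2\ell}-\frac{1+(1-\alpha)W_s}{\ell(1+\beta\ell)}+\frac{1-(1-\alpha)W_s}{2\ell(1+2\beta\ell)}.$$

Solving this equation,

$$W_s=\frac{\psi(\beta\ell_s)}{\alpha\,C_s},\qquad \psi(y)=\frac y{(1+y)(1+2y)},$$

where $C_s$ depends on $\alpha$ and satisfies $1\le C_s\le1+3/(2\ell_s)$. Since $\psi\le1/5$, we have $0\le W_s\le2/5$.

If switching is forbidden, the optimal values of states 1 and 2 are $\sup_sW_s$ and 0. Against these values a switch yields at most $-1+2/5<0$. They therefore also solve the discounted optimality equation of the full model, and

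$$v_1^\alpha-v_2^\alpha=\sup_sW_s .$$

Along $\beta=1/\ell_s$, the lower limit of this difference is at least $\psi(1)=1/6$. Along $\beta=(\ell_s\ell_{s+1})^{-1/2}$, the inequality $\psi(y)\le\min(y,1/y)$ bounds it by $2(\ell_s/\ell_{s+1})^{1/2}$, which tends to zero. Hence $v_1^\alpha-v_2^\alpha$ has no limit as $\alpha\uparrow1$. ∎

**References**

[1] Akian, M. and Gaubert, S. (2003). Spectral Theorem for Convex Monotone Homogeneous Maps, and Ergodic Control. *Nonlinear Anal.* **52** 637–679.

[2] Arapostathis, A. and Borkar, V. S. (2019). Average Cost Optimal Control under Weak Ergodicity Hypotheses: Relative Value Iterations. arXiv:1902.01048.

[3] Aviv, Y. and Federgruen, A. (1999). The Value Iteration Method for Countable State Markov Decision Processes. *Oper. Res. Lett.* **24** 223–234.

[4] Cavazos-Cadena, R. and Fernández-Gaucherand, E. (1996). Value Iteration in a Class of Average Controlled Markov Chains with Unbounded Costs: Necessary and Sufficient Conditions for Pointwise Convergence. *J. Appl. Probab.* **33** 986–1002.

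[5] Chen, R.-R. and Meyn, S. (1999). Value Iteration and Optimization of Multiclass Queueing Networks. *Queueing Systems* **32** 65–97.

[6] Davini, A., Fathi, A., Iturriaga, R. and Zavidovique, M. (2016). Convergence of the Solutions of the Discounted Hamilton–Jacobi Equation. *Invent. Math.* **206** 29–55.

[7] Erdős, P., Feller, W. and Pollard, H. (1949). A Property of Power Series with Positive Coefficients. *Bull. Amer. Math. Soc.* **55** 201–204.

[8] Federgruen, A., Schweitzer, P. J. and Tijms, H. C. (1983). Denumerable Undiscounted Semi-Markov Decision Processes with Unbounded Rewards. *Math. Oper. Res.* **8** 298–313.

[9] Gaubert, S. and Gunawardena, J. (2004). The Perron–Frobenius Theorem for Homogeneous, Monotone Functions. *Trans. Amer. Math. Soc.* **356** 4931–4950.

[10] Hordijk, A. (1974). *Dynamic Programming and Markov Potential Theory*. Mathematical Centre Tract No. 51, Mathematisch Centrum, Amsterdam.

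[11] ———, Schweitzer, P. J. and Tijms, H. C. (1975). The Asymptotic Behaviour of the Minimal Total Expected Cost for the Denumerable State Markov Decision Model. *J. Appl. Probab.* **12** 298–305.

[12] Kemeny, J. G., Snell, J. L. and Knapp, A. W. (1976). *Denumerable Markov Chains* (2nd ed.). Springer, New York.

[13] Lippman, S. (1975). On Dynamic Programming with Unbounded Rewards. *Management Sci.* **21** 1225–1233.

[14] Schweitzer, P. J. (1971). Iterative Solution of the Functional Equations of Undiscounted Markov Renewal Programming. *J. Math. Anal. Appl.* **34** 495–501.

[15] ——— and Federgruen, A. (1977). The Asymptotic Behavior of Undiscounted Value Iteration in Markov Decision Problems. *Math. Oper. Res.* **2** 360–381.

[16] ——— and ———. (1978). The Functional Equations of Undiscounted Markov Renewal Programming. *Math. Oper. Res.* **3** 308–321.

[17] Ziliotto, B. (2019). Convergence of the Solutions of the Discounted Hamilton–Jacobi Equation: A Counterexample. *J. Math. Pures Appl.* **128** 330–338.
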